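# Mixed-Equilibrium Problems without Firm Nonexpansiveness: Sharp Thresholds and Complexity of Kernel-Free Methods

Claude

*Autonomous unpublished manuscript*

Hybrid schemes for mixed-equilibrium problems call the resolvent of an auxiliary problem as a black box and assume that it is firmly nonexpansive. We study what can be achieved without this assumption by methods that evaluate resolvents but not their kernels. We take $\eta(x,y)=x-y$ and strongly convex kernels on the whole space, with Lipschitz derivative and condition number at most $\kappa>1$. Put $\lambda=(\kappa+1)/(2\sqrt\kappa)$ and $\tau=(\kappa-1)/(2\sqrt\kappa)$.

For one solvable problem in a Hilbert space, such a method can converge strongly to a solution that is nearest to a given point up to the factor $\lambda$ and an arbitrarily small additive error. In $\mathbb R^d$, any smaller factor costs exponentially many evaluations in the worst case. For two or more problems with a common solution in the unit ball, every residual above $\tau$ is reached at a cost independent of the dimension. Every residual below $\tau$ has exponential worst-case cost, even with randomization. For a fixed number of at least two problems, and residuals $\varepsilon_d\to0$ with $\log(1/\varepsilon_d)=o(\sqrt d)$, the optimal randomized cost is $\lambda^{d+o(d)}$.

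## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $\mathbb B$ is its closed unit ball, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. Let $\varphi:C\to\mathbb R$ be convex, and let $\Theta:C\times C\to\mathbb R$ satisfy $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$. The mixed-equilibrium problem of Ceng and Yao [1] asks for $y\in C$ with

$$\Theta(y,z)+\varphi(z)-\varphi(y)\ge0\quad\forall z\in C.\tag{1.1}$$

Given $r>0$ and a differentiable function $K$, its resolvent $T_r$ sends $x$ to the solution $y\in C$ of

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\quad\forall z\in C.\tag{1.2}$$

We consider $\eta(z,y)=z-y$, with $K$ and $T_r$ defined on all of $H$, and use the following terminology.

(1) A *kernel of condition number at most $\kappa$* is a $\mu$-strongly convex function $K:H\to\mathbb R$ whose derivative is $\nu$-Lipschitz, where $\nu\le\kappa\mu$.

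(2) A mapping $T:H\to H$ is a *$\kappa$-resolvent* if, for some such kernel,

$$\langle Gx-Gy,Tx-Ty\rangle\ge0\quad\forall x,y\in H,\qquad\text{where } Gx:=K'(x)-K'(Tx).\tag{1.3}$$

These are $D$-firm mappings in the sense of [2]. The $1$-resolvents are the firmly nonexpansive mappings. Adding two instances of (1.2) shows that $T_r$ satisfies (1.3), and its fixed points are the solutions of (1.1).

(3) A *$\kappa$-projection* is a $\kappa$-resolvent whose range equals $\mathrm{Fix}(T)$. An example is the Bregman projection onto $C$, which is $T_r$ with $\Theta=0$ and $\varphi=0$.

(4) A *kernel-free method* knows $\kappa$ and may evaluate the given mappings at arbitrary points, chosen adaptively and possibly at random. It has no other access to them. Its cost is its maximal number of evaluations.

(5) $Q_N(d,\kappa,\varepsilon)$ is the least cost of a kernel-free method that returns, with probability at least $1/2$, a point $x$ satisfying

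$$\max_{1\le i\le N}\|x-T_ix\|\le\varepsilon\tag{1.4}$$

whenever $T_1,\dots,T_N$ are $\kappa$-resolvents of $\mathbb R^d$ with a common fixed point in $\mathbb B$. Each mapping may have its own kernel.

For a nonexpansive mapping $T$, Halpern [3] introduced the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{1.5}$$

Under suitable conditions it converges strongly to the fixed point nearest to $u$ [4]. Marino and Xu [5] used a related iteration to minimize a strongly convex function over $\mathrm{Fix}(T)$, and S. Takahashi and W. Takahashi [6] incorporated an equilibrium problem. Building on [1], Gao and Guo [7] studied

$$x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)W_nP_C(I-s_nB)T_rx_n.\tag{1.6}$$

Here $f$ is a contraction, $A$ is strongly positive, $B$ is relaxed cocoercive, and $W_n$ combines finitely many nonexpansive mappings. The aim is an optimal common solution of (1.1), a variational inequality, and the fixed-point problems. Since $(I+S)/2$ is a $1$-resolvent whenever $S$ is nonexpansive, all three kinds of constraints fit into (1.4).

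The kernel enters (1.6) only through $T_r$. The convergence theorem of [7] assumes that $T_r$ is firmly nonexpansive and, for our $\eta$, that $\mu\ge\nu$. The latter condition forces $K$ to be a multiple of $\|\cdot\|^2$ plus an affine function. We ask whether any way of combining the resolvents, however elaborate, can do without these restrictions.

Some neighboring questions are understood. For a single $\kappa$-resolvent, plain iteration drives the residual to zero [8]. If the derivatives of the kernels can be evaluated, one can average in dual variables [9] or project onto separating half-spaces, as in [10]. For one nonexpansive mapping, the optimal deterministic methods are known exactly [11, 12]. For general Lipschitz mappings, finding a fixed point has exponential deterministic cost, with a base that grows as $\varepsilon\to0$ [13]. We know of no earlier complexity bounds for combining resolvents with unknown kernels.

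Fix $\kappa>1$ and put

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad\lambda=\frac1{\sqrt{1-\theta^2}}=\frac{\kappa+1}{2\sqrt\kappa},\qquad\tau=\theta\lambda=\sqrt{\lambda^2-1}.\tag{1.7}$$

Thus $\lambda^2$ is the constant in Kantorovich's inequality. Note that $\lambda^2\le\kappa$ and $(1-\theta)^{-1}\le\kappa$.

Our main result, Theorem 2.4, shows that for $N\ge2$ the cost of (1.4) changes from dimension-free to exponential at $\varepsilon=\tau$. It also identifies the base of the exponential as $\lambda$ in the limit $\varepsilon\to0$. Theorem 2.5 shows that for one problem strong convergence remains possible, and that $\lambda$ is the exact threshold for approximating the nearest solution. We do not determine the exact base for a fixed $\varepsilon\in(0,\tau)$. The kernels in the exponential lower bounds have Lipschitz derivatives but are not of class $C^2$; quadratic kernels are addressed in Corollary 2.8.

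Several tools come from elsewhere. Hiding a direction in a spherical cap is the usual way to prove lower bounds for inexact convex oracles [14, 15]. Random walks for nearly convex functions appear in [16–18], with hitting times used in [17] and multiplicative errors treated in [18]. We compare Dirichlet forms as Holley and Stroock do [19], and estimate averaged iterates as in [20]. The strongly convergent method adapts the finite-injury technique of computability theory.

**Lemma 1.1** (see [21, Theorem 18.15]). *A differentiable function is a kernel of condition number at most $\kappa$ if and only if it has a positive multiple $K$ for which $K'-I$ is $\theta$-Lipschitz.*

Scaling does not affect (1.3), so we always use this normalization. The Bregman distance $D(p,x)=K(p)-K(x)-\langle K'(x),p-x\rangle$ then satisfies

$$\begin{gathered}\tfrac{1-\theta}2\|p-x\|^2\le D(p,x)\le\tfrac{1+\theta}2\|p-x\|^2,\\ D(p,x)=D(p,y)+D(y,x)-\langle K'(x)-K'(y),p-y\rangle.\end{gathered}\tag{1.8}$$

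**Lemma 1.2.** *A $\kappa$-resolvent $T$ is $\kappa$-Lipschitz, and*

$$\mathrm{Fix}(T)=\{p:\langle Gx,p-Tx\rangle\le0\ \ \forall x\in H\}.\tag{1.9}$$

*In particular, $\mathrm{Fix}(T)$ is closed and convex. If $p\in\mathrm{Fix}(T)$ and $x-Tx=\ell g$ with $\ell>0$ and $\|g\|=1$, then*

$$\ell+\langle g,p-x\rangle\le\tau\|p-x\|,\qquad \ell\le\lambda\|p-x\|.\tag{1.10}$$

*Proof.* By (1.3), $(1-\theta)\|Tx-Ty\|^2\le\langle K'(x)-K'(y),Tx-Ty\rangle$, which gives the Lipschitz bound. Fixed points satisfy the inequalities in (1.9) by (1.3). Conversely, the choice $x=p$ gives $(1-\theta)\|p-Tp\|^2\le0$.

Write $p-Tx=ag+b$ with $b\perp g$. Since $\|Gx-\ell g\|\le\theta\ell$, (1.9) yields $a\le\theta(a^2+\|b\|^2)^{1/2}$, and hence $a\le\tau\|b\|$. Now $a=\ell+\langle g,p-x\rangle$ and $\|p-x\|^2=\langle g,p-x\rangle^2+\|b\|^2$. The first inequality in (1.10) follows at once, and the second follows by Cauchy–Schwarz. □

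**Lemma 1.3.** *Let $d\ge3$, let $\xi$ be uniform on the unit sphere of $\mathbb R^{d-1}$, and let $e$ be a unit vector. For $0<b<1$, the probability that $1-\langle e,\xi\rangle^2\le b^2$ is at most $b^{d-2}$.*

*Proof.* This variable has density proportional to $t^{(d-4)/2}(1-t)^{-1/2}$ on $(0,1)$. Substitute $t=b^2s$ and use $1-b^2s\ge1-s$. □

## 2. Iterative schemes, strong convergence, and complexity

We use three schemes. The first is (1.5) with a constant parameter, followed by averaging. For $u\in H$ and an integer $k\ge4\kappa$, let

$$x_0=u,\qquad y_n=Tx_n,\qquad x_{n+1}=\frac1ku+\Big(1-\frac1k\Big)y_n,\qquad Y_k(u)=\frac1{k^2}\sum_{n=0}^{k^2-1}y_n.\tag{2.1}$$

The second is for $\varepsilon>\tau$. Start from $z_0=0$. As long as $\|z_n-T_iz_n\|>\varepsilon$ for some $i$, put

$$g_n=\frac{z_n-T_iz_n}{\|z_n-T_iz_n\|},\qquad z_{n+1}=P_{\mathbb B}\Big(z_n-\frac{\varepsilon-\tau}{(1+\tau)^2}(g_n+\tau z_n)\Big).\tag{2.2}$$

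The third is a Metropolis walk on $\mathbb B\subset\mathbb R^d$, defined by a positive function $\Phi$ and a radius $\sigma$. It starts at a uniform point of $\mathbb B$. From $x$, it draws $z$ uniformly from $x+\sigma\mathbb B$. If $z\in\mathbb B$, it moves there with probability

$$\tfrac12\min\{1,(\Phi(x)/\Phi(z))^d\}.\tag{2.3}$$

Otherwise it stays at $x$. We will construct $\Phi$ from (2.1).

**Lemma 2.1.** *Let $T$ be a $\kappa$-resolvent, and put $\lambda_k=\lambda\sqrt{(k+2)/(k-2\lambda^2)}$. Scheme (2.1) has the following properties.*

(i) *$\langle Gx,Y_k(u)-Tx\rangle\le\|u-Tx\|^2/k$ for every $x\in H$.*

(ii) *If $p\in H$, $\delta\ge0$, and $\langle Gx_n,p-y_n\rangle\le\delta$ for all $n$, then*

$$\|u-Y_k(u)\|^2\le\lambda_k^2\big(\|u-p\|^2+2k\delta\big).$$

(iii) *$\|x_n-p\|\le3\kappa\|u-p\|$ for all $n$ and all $p\in\mathrm{Fix}(T)$.*

*Proof.* Let $p\in H$, $a=\|u-y_n\|$, and $b=\|p-y_n\|$. By (1.8),

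$$\begin{aligned}D(p,y_n)&\le D(p,x_n)+\langle Gx_n,p-y_n\rangle,\\ D(p,x_{n+1})&\le D(p,y_n)+\frac{a^2}{k^2}+\frac1k\big(\theta ab-\langle u-y_n,p-y_n\rangle\big).\end{aligned}$$

Using $2\langle u-y_n,p-y_n\rangle=a^2+b^2-\|u-p\|^2$ and $2\theta ab-b^2\le\theta^2a^2$, we obtain

$$D(p,x_{n+1})\le D(p,x_n)+\langle Gx_n,p-y_n\rangle+\frac1{2k}\Big[\|u-p\|^2-\Big(\frac1{\lambda^2}-\frac2k\Big)\|u-y_n\|^2\Big].\tag{2.4}$$

Here $\lambda^{-2}-2/k\ge1/(2\kappa)$. Summation and convexity give

$$\sum_{n<k^2}\langle Gx_n,y_n-p\rangle+\Big(\frac k{2\lambda^2}-1\Big)\|u-Y_k(u)\|^2\le\Big(1+\frac k2\Big)\|u-p\|^2.\tag{2.5}$$

This proves (ii). For (i), take $p=Tx$ in (2.5) and note that $\langle Gx,y_n-Tx\rangle\le\langle Gx_n,y_n-Tx\rangle$ by (1.3).

Finally, let $p\in\mathrm{Fix}(T)$. If $\|u-y_n\|^2\ge2\kappa\|u-p\|^2$, then (2.4) gives $D(p,x_{n+1})\le D(p,x_n)$. Otherwise $\|x_{n+1}-p\|\le3\sqrt\kappa\|u-p\|$. By induction, $D(p,x_n)\le\frac92(1+\theta)\kappa\|u-p\|^2$, and (iii) follows. □

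The lower bounds use a kernel that conceals a ray from almost every evaluation.

**Lemma 2.2.** *Let $d\ge3$ and $0<h<\tau$. Fix a unit vector $c\in\mathbb R^d$, and let $\xi$ be uniform on the unit sphere of $c^\perp$. There are $\kappa$-projections $T_\xi^\pm$ onto the rays from $\pm hc$ through $\xi$ with the following property. A method making at most $Q$ evaluations receives only the answers $T_\xi^\pm x=\pm hc$, except with probability at most*

$$Q\Big(\frac{\sqrt{1+h^2}}\lambda\Big)^{d-2}.\tag{2.6}$$

*Proof.* For a unit vector $v$, let $\Gamma$ be the circular cone with axis $v$ and half-angle $\frac12\arccos\theta$. Define

$$K(x)=\frac{1-\theta}2\|x\|^2+\theta\operatorname{dist}(x,\Gamma)^2,\qquad K'(x)=x-\theta(2P_\Gamma x-x).\tag{2.7}$$

Since $2P_\Gamma-I$ is nonexpansive, $K$ has condition number at most $\kappa$.

If $\langle x,v\rangle=\theta\|x\|$, then $P_\Gamma x$ is the orthogonal projection of $x$ onto the bisector of $x$ and $v$. Hence $2P_\Gamma x-x=\|x\|v$ and $\langle K'(x),v\rangle=0$. If $\langle x,v\rangle<\theta\|x\|$, then $x+tv$ satisfies the equality for some $t>0$. Monotonicity of $K'$ therefore gives

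$$\langle x,v\rangle\le\theta\|x\|\quad\Longrightarrow\quad\langle K'(x),v\rangle\le0.\tag{2.8}$$

Now take $a=\pm hc$ and $v=(\xi-a)/\sqrt{1+h^2}$. Let $T_\xi^\pm$ be the Bregman projection onto $a+\mathbb R_+v$ with kernel $K(\cdot-a)$. Since $K'(0)=0$, (1.2) and (2.8) show that $T_\xi^\pm x=a$ unless $\langle x-a,v\rangle>\theta\|x-a\|$.

For fixed $x$, choose a unit vector $e\perp c$ with $x\in\operatorname{span}\{c,e\}$. By Cauchy–Schwarz, the exceptional inequality implies

$$\frac{h^2+\langle e,\xi\rangle^2}{1+h^2}>\theta^2,\qquad\text{that is,}\qquad1-\langle e,\xi\rangle^2<\frac{1+h^2}{\lambda^2}.$$

Lemma 1.3 bounds its probability by $(\sqrt{1+h^2}/\lambda)^{d-2}$.

Fix the random choices of the method and run it against the constant answers $\pm hc$. Its first $Q$ queries are then independent of $\xi$. If none is exceptional, the true run is identical to this one. A union bound proves (2.6). □

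Below, $C_0$ denotes an absolute constant that may change between statements.

**Lemma 2.3.** *Let $0<s\le1$, let $p\in\mathbb B\subset\mathbb R^d$, and let $E\subset\mathbb B$ be a Borel set. Let $\Psi:\mathbb B\to[s,2]$ have a $(1/s)$-Lipschitz logarithm and satisfy*

$$\Psi(p+t(x-p))\le t\Psi(x)\quad\text{whenever }x\in\mathbb B,\ 0<t\le1,\ p+t(x-p)\notin E.\tag{2.9}$$

*Let $\Phi$ be a Borel function with $\Psi\le\Phi\le\Lambda\Psi$. With probability at least $1/2$, the walk (2.3) with $\sigma=s/(2d)$ enters $E$ within*

$$C_0\Lambda^dd^5s^{-4}\log(4\Lambda/s)\tag{2.10}$$

*steps.*

*Proof.* Put $w=\Psi^{-d}$ and $V=\operatorname{vol}(\sigma\mathbb B)$. For $g\in L^2(\mathbb B)$, write

$$\|g\|_w^2=\int_{\mathbb B}g^2w,\qquad\mathcal E_w(g)=\frac1V\iint_{\substack{x,z\in\mathbb B\\ \|x-z\|\le\sigma}}(g(x)-g(z))^2\min\{w(x),w(z)\}\,dx\,dz.$$

Suppose that $g$ vanishes on $E$. Set

$$\omega=\frac\sigma{4d},\qquad Sx=p+(1-\omega)(x-p),\qquad\Delta=g-g\circ S,\qquad L=\Big\lceil\frac{16d^2}{s^2}\Big\rceil.$$

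First, we bound $g$ by $\Delta$. Since $(1-\omega)^L\le e^{-2/s}<s/2$, condition (2.9) forces $S^Lx\in E$. Telescoping up to the first entrance into $E$ gives

$$|g(x)|\le\sum_{l<L}|\Delta(S^lx)|\,\mathbf 1_{\{S^lx\notin E\}}.$$

When $S^lx\notin E$, (2.9) gives $w(x)\le(1-\omega)^{ld}w(S^lx)$. The factor $(1-\omega)^{ld}$ is exactly the Jacobian of $S^l$. Changing variables in each term, we get

$$\|g\|_w\le L\|\Delta\|_w.\tag{2.11}$$

Next, we bound $\Delta$ by $\mathcal E_w(g)$. Let $\sigma'=\sigma(1-1/(2d))$ and $U_x=\mathbb B\cap(x+\sigma'\mathbb B)$. Every point of $U_x$ is within $\sigma$ of both $x$ and $Sx$. We claim that $\operatorname{vol}U_x\ge V/8$.

Let $\zeta$ be uniform in $\mathbb B$. The point $x+\sigma'\zeta$ lies in $\mathbb B$ if $\|x\|\le1/2$. For $\|x\|>1/2$, it does so whenever $\langle\zeta,x/\|x\|\rangle\le-\sigma'$. A coordinate of $\zeta$ has density at most $d/2$, because $\mathbb B$ contains the double cone over its equatorial section. This event therefore has probability at least $1/2-d\sigma/2\ge1/4$. Since $(\sigma'/\sigma)^d\ge1/2$, the claim follows.

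Let $b(x)=V^{-1}\int_{\mathbb B\cap(x+\sigma\mathbb B)}(g(x)-g(z))^2dz$. Averaging over $z\in U_x$ gives

$$\Delta(x)^2\le16\big(b(x)+b(Sx)\big).$$

The values of $w$ at points within distance $\sigma$ differ by a factor at most $e^{1/2}<2$, and $(1-\omega)^d\ge1/2$. Hence $\int bw\le2\mathcal E_w(g)$ and $\int(b\circ S)w\le4\int bw$. Together with (2.11), this yields $\|g\|_w^2\le160L^2\mathcal E_w(g)$.

The weight $\tilde w=\Phi^{-d}$ lies between $\Lambda^{-d}w$ and $w$. Therefore,

$$\|g\|_{\tilde w}^2\le160L^2\Lambda^d\mathcal E_{\tilde w}(g).\tag{2.12}$$

Finally, the transition operator $P$ of the walk is self-adjoint on $L^2(\tilde w)$. It is positive semidefinite because the walk stays put with probability at least $1/2$, and $\langle g,(I-P)g\rangle_{\tilde w}=\mathcal E_{\tilde w}(g)/4$. By (2.12), its compression to the functions vanishing on $E$ has norm at most $1-\chi$, where $\chi=(640L^2\Lambda^d)^{-1}$. By Cauchy–Schwarz, the probability of avoiding $E$ for $n$ steps from a uniform start is at most

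$$(\sup\tilde w/\inf\tilde w)^{1/2}(1-\chi)^n\le(2\Lambda/s)^{d/2}e^{-\chi n}.$$

It suffices to take $n=\lceil\chi^{-1}d\log(4\Lambda/s)\rceil$. □

We can now prove the main result.

**Theorem 2.4.** *Let $\kappa>1$, $N\ge2$, and $d\ge3$.*

(i) *Let $\varepsilon>\tau$. For any $N$ $\kappa$-resolvents of a Hilbert space with a common fixed point in $\mathbb B$, scheme (2.2) reaches (1.4) after at most $(1+\tau)^2/(\varepsilon-\tau)^2$ updates.*

(ii) *If $0<\varepsilon<\tau$, then*

$$Q_N(d,\kappa,\varepsilon)\ge\frac12\Big(\frac\lambda{\sqrt{1+\varepsilon^2}}\Big)^{d-2}-2.\tag{2.13}$$

*This holds even if all the mappings are $\kappa$-projections.*

(iii) *If $0<\varepsilon\le1$, then*

$$Q_N(d,\kappa,\varepsilon)\le N\lambda^d\Big(\frac{\kappa d}\varepsilon\Big)^{C_0\sqrt d}.\tag{2.14}$$

*Consequently, if $N$ and $\kappa$ are fixed, $\varepsilon_d\to0$, and $\log(1/\varepsilon_d)=o(\sqrt d)$, then*

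$$\lim_{d\to\infty}Q_N(d,\kappa,\varepsilon_d)^{1/d}=\frac{\kappa+1}{2\sqrt\kappa}.\tag{2.15}$$

*Proof.* First, we prove (i). Let $p\in\mathbb B$ be a common fixed point. We have

$$2\|p-z_n\|\le1+\|p-z_n\|^2\le2-2\langle z_n,p-z_n\rangle.$$

Substituting this into (1.10) gives $\langle g_n+\tau z_n,z_n-p\rangle\ge\varepsilon-\tau$. Since $\|g_n+\tau z_n\|\le1+\tau$, it follows that

$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2-\frac{(\varepsilon-\tau)^2}{(1+\tau)^2}.$$

As $\|z_0-p\|\le1$, this proves (i).

Next, we prove (ii). Take $\varepsilon<h<\tau$ and the mappings $T_\xi^\pm$ of Lemma 2.2, together with $N-2$ identity mappings. Their common fixed point is $\xi\in\mathbb B$. Append two evaluations at the output $x$ of a method of cost $Q$. If these return $hc$ and $-hc$, then one residual at $x$ is at least $h$, and the method fails. Hence

$$\tfrac12\le(Q+2)\big(\sqrt{1+h^2}/\lambda\big)^{d-2}.$$

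Letting $h\downarrow\varepsilon$ gives (2.13).

Finally, we prove (iii). Approximate fixed points need not be near exact ones, so we cannot estimate the distance to $\mathrm{Fix}(T_i)$. We use a decreasing family of convex relaxations instead. Put

$$s=\frac\varepsilon{2\kappa},\qquad M=256\kappa^3,\qquad k=\Big\lceil\frac{2Md}{s^2}\Big\rceil,\qquad J=\lceil\sqrt d\,\rceil.$$

Let $G_i$ correspond to $T_i$ as in (1.3), and define for $j\ge1$

$$Z_{ij}=\{z:\langle G_ix,z-T_ix\rangle\le Mk^{-j}\ \text{ whenever }\|x\|\le7\kappa\}.\tag{2.16}$$

These sets are closed and convex, decrease with $j$, and contain the common fixed point $p\in\mathbb B$. For $u\in\mathbb B$, let $Y_{ij}(u)$ be the output of (2.1) for $T_i$ with parameter $k^j$. Set

$$f_j(u)=\max\Big\{s,\max_i\operatorname{dist}(u,Z_{ij})\Big\},\qquad\tilde f_j(u)=\max\Big\{s,\max_i\|u-Y_{ij}(u)\|\Big\}.$$

Each $f_j$ is $1$-Lipschitz with values in $[s,2]$. Each $\tilde f_j$ is continuous and can be computed with $Nk^{2j}$ evaluations. We claim that

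$$f_j\le\tilde f_j\le\lambda(1+1/d)f_{j+1}.\tag{2.17}$$

If $\|x\|\le7\kappa$, then (1.10) gives $\|u-T_ix\|\le8\kappa+8\kappa\lambda\le\sqrt M$. Thus $Y_{ij}(u)\in Z_{ij}$ by Lemma 2.1(i), which proves the first inequality.

By Lemma 2.1(iii), the iterates $x_n$ have norm at most $7\kappa$. We may therefore apply Lemma 2.1(ii) to the point of $Z_{i,j+1}$ nearest to $u$, with $\delta=Mk^{-j-1}$. Since $\lambda_{k^j}^2\le\lambda^2(1+1/d)$ and $2M/k\le s^2/d$, we get

$$\|u-Y_{ij}(u)\|^2\le\lambda^2(1+1/d)\big(\operatorname{dist}(u,Z_{i,j+1})^2+s^2/d\big).$$

This proves (2.17).

Now take geometric means:

$$\Psi=\Big(\prod_{j=1}^Jf_j\Big)^{1/J},\qquad\Phi=\Big(\prod_{j=1}^J\tilde f_j\Big)^{1/J}.$$

The shift of index in (2.17) telescopes, and $f_{J+1}/f_1\le2/s$. Hence

$$\Psi\le\Phi\le\Lambda\Psi,\qquad\Lambda=\lambda(1+1/d)(2/s)^{1/J}.\tag{2.18}$$

Also, $\Psi$ takes values in $[s,2]$ and $\log\Psi$ is $(1/s)$-Lipschitz.

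Let $E$ be the set of points of $\mathbb B$ satisfying (1.4). We check (2.9). Suppose that $u\in\mathbb B$ and $\operatorname{dist}(u,Z_{i1})\le s$, and put $\ell=\|u-T_iu\|$. Testing (2.16) with $x=u$ gives

$$(1-\theta)\ell^2\le\langle G_iu,u-T_iu\rangle\le(1+\theta)\ell s+s^2/2,$$

so $\ell\le2\kappa s=\varepsilon$. Outside $E$, therefore, each $f_j$ coincides with the convex function $\max_i\operatorname{dist}(\cdot,Z_{ij})$. This function vanishes at $p$ and never exceeds $f_j$. Thus every $f_j$ satisfies (2.9), and so does $\Psi$.

Run the walk (2.3), testing (1.4) at each state. One step costs $O(Nk^{2J})$ evaluations. Lemma 2.3 bounds the number of steps, and $\Lambda^d\le e\lambda^d(2/s)^{\sqrt d}$. Since $k=O(\kappa^5d/\varepsilon^2)$, we obtain (2.14). The limit (2.15) follows from (2.13) and (2.14). □

The exponential cost disappears if the kernels can be evaluated. Indeed, the angle between $Gz$ and $z-Tz$ has cosine at least $1/\lambda$, so (1.9) gives $\langle Gz/\|Gz\|,z-p\rangle\ge\|z-Tz\|/\lambda$. Steps of length $\varepsilon/\lambda$ along $-G_iz$, for a violated index $i$, then reach (1.4) within $\lambda^2/\varepsilon^2$ updates.

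On the other hand, one unknown kernel is enough for hardness. In the proof of (ii), replace $T_\xi^-$ by the orthogonal projection onto $c^\perp$ and take $h>2\varepsilon$. This gives (2.13) with $2\varepsilon$ in place of $\varepsilon$.

We turn to a single mixed-equilibrium problem.

**Theorem 2.5.** *Let $u\in H$, and let $T$ range over the $\kappa$-resolvents with $F=\mathrm{Fix}(T)\ne\emptyset$.*

(i) *For every $\rho>\lambda$ there is $k$, depending only on $\kappa$ and $\rho$, such that $x=Y_k(u)$ satisfies*

$$\|u-x\|+\|x-Tx\|\le\rho\operatorname{dist}(u,F).\tag{2.19}$$

(ii) *Let $H=\mathbb R^d$, $d\ge3$, and $1\le\rho<\lambda$. A kernel-free method that achieves (2.19) with probability at least $1/2$ for every $T$ has cost at least $\frac12(\lambda/\rho)^{d-2}-1$.*

(iii) *For every $\varepsilon>0$ there is a deterministic kernel-free method, forming only convex combinations of $u$ and values of $T$, whose successive outputs converge strongly to some $q\in F$ with*

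$$\|u-q\|\le\lambda\operatorname{dist}(u,F)+\varepsilon.\tag{2.20}$$

*Proof.* Let $x=Y_k(u)$. Lemma 2.1(ii) gives $\|u-x\|\le\lambda_k\operatorname{dist}(u,F)$. Lemma 2.1(i), applied at $x$, gives $\|x-Tx\|\le\sqrt{\kappa/k}\,\|u-Tx\|$, and hence $\|x-Tx\|\le2\sqrt{\kappa/k}\,\|u-x\|$. Since $\lambda_k\to\lambda$, assertion (i) follows.

For (ii), take $T=T_\xi^+$ with $\rho<\sqrt{1+h^2}<\lambda$. After a translation, we may assume that $u=(h-1)c$. Then $\operatorname{dist}(u,F)=(1+h^2)^{-1/2}$. If $Tx=hc$, the left side of (2.19) is at least $1$, so the method fails. Apply Lemma 2.2 with one extra evaluation and let $\sqrt{1+h^2}\downarrow\rho$.

It remains to prove (iii). Let $\mathcal W$ be the smallest set containing $u$ and closed under $T$ and rational convex combinations. Enumerate it as $w_1,w_2,\dots$ by listing the formal expressions that generate it. For $x\in\mathcal W$ and $n\ge4\kappa$, put

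$$m_n(x)=\max_{4\kappa\le k\le n}\frac\lambda{\lambda_k}\|x-Y_k(x)\|,\qquad m(x)=\sup_nm_n(x).$$

Each $m_n(x)$ needs finitely many evaluations, and $m(x)\le\lambda\operatorname{dist}(x,F)$.

First, the bounded sequence $\{Y_k(x)\}$ has a weak cluster point $y$ in the closed convex set $\overline{\mathcal W}$. By Lemma 2.1(i) and (1.9), $y\in F$. Moreover, $\|x-y\|\le m(x)$. Thus

$$\operatorname{dist}(x,F)\le m(x)\le\lambda\operatorname{dist}(x,F).\tag{2.21}$$

Approximating $y$ from $\mathcal W$, we find for every $\delta>0$ a point $w\in\mathcal W$ with

$$m(w)\le\delta,\qquad\|w-x\|<m(x)+\delta.\tag{2.22}$$

Next, put $\delta_j=2^{-j-1}\varepsilon$ and $q_0=u$. For $j\ge1$, let $q_j$ be the first $w$ in the enumeration satisfying (2.22) with $x=q_{j-1}$ and $\delta=\delta_j$. Then

$$\sum_{j\ge1}\|q_j-q_{j-1}\|\le m(u)+2\sum_{j\ge1}\delta_j=m(u)+\varepsilon.$$

By (2.21), the sequence converges to a point $q\in F$ satisfying (2.20).

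Finally, we describe the method. At stage $n$ it performs this construction with $m_n$ in place of $m$, using only the candidates $w_1,\dots,w_n$. It stops after $n$ steps or when no candidate qualifies, and outputs its last point.

For each $j$, the first $j$ choices equal $q_1,\dots,q_j$ at all sufficiently late stages. To see this, suppose that the first $j-1$ choices have stabilized. Since $m_n\uparrow m$, the point $q_j$ eventually passes both tests. Each of the finitely many earlier candidates $w$ has either $m(w)>\delta_j$ or $\|w-q_{j-1}\|\ge m(q_{j-1})+\delta_j$. In the first case it is eventually rejected, and in the second it is always rejected.

After step $j\ge1$, the remaining steps of either construction have total length at most $\sum_{i>j}(\delta_{i-1}+\delta_i)=3\delta_j$. Hence all sufficiently late outputs lie within $6\delta_j$ of $q$. This proves strong convergence. □

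The optimization problem behind (1.6) has the same exponential base, even for one resolvent.

**Corollary 2.6.** *Let $N\ge1$, $d\ge3$, and $0<\varepsilon\le1$. Let $f$ be a known convex $1$-Lipschitz function on $\mathbb B\subset\mathbb R^d$. Let $T_1,\dots,T_N$ be $\kappa$-resolvents whose common fixed-point set $F$ meets $\mathbb B$. Consider finding, with probability at least $1/2$, a point $x\in\mathbb B$ satisfying (1.4) and*

$$f(x)\le\min_{F\cap\mathbb B}f+2\varepsilon.$$

*The optimal worst-case kernel-free cost lies between*

$$\frac12\Big(\frac\lambda{\sqrt{1+9\varepsilon^2}}\Big)^{d-2}-1\qquad\text{and}\qquad N\lambda^d\Big(\frac{\kappa d}\varepsilon\Big)^{C_0\sqrt d}.$$

*Proof.* For $l=0,\dots,\lceil2/\varepsilon\rceil$, adjoin the metric projection onto $\{x\in\mathbb B:f(x)\le\min_{\mathbb B}f+l\varepsilon\}$. Run the method of Theorem 2.4(iii) for its allotted number of steps, and return the successful output with least value of $f$. The first sublevel set meeting $F$ yields a suitable point with probability at least $1/2$.

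The lower bound is trivial unless $3\varepsilon<\tau$. In that case take $T_\xi^+$ with $3\varepsilon<h<\tau$, and $f=\langle c,\cdot\rangle$. The minimum is at most $f(\xi)=0$. A point with $T_\xi^+x=hc$ and residual at most $\varepsilon$ has $f(x)\ge h-\varepsilon>2\varepsilon$. Apply Lemma 2.2 and let $h\downarrow3\varepsilon$. □

For projections, the subexponential factor in (2.14) can be made polynomial.

**Corollary 2.7.** *Let $F_1,\dots,F_N\subset\mathbb R^d$ be closed convex sets with a common point in $\mathbb B$. Let $T_i:\mathbb R^d\to F_i$ be Borel mappings with $\|x-T_ix\|\le\lambda\operatorname{dist}(x,F_i)$, for example $\kappa$-projections. For $0<\varepsilon\le1$, condition (1.4) can be achieved with probability at least $1/2$ using*

$$C_0N\lambda^d(\lambda d/\varepsilon)^5$$

*evaluations. In particular, for fixed $N\ge2$ and $\varepsilon=1/d$, the optimal cost for $\kappa_d$-projections is polynomially bounded in $d$ if and only if*

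$$\kappa_d=1+O\big(\sqrt{(\log d)/d}\,\big).$$

*Proof.* The $\kappa$-projections qualify by (1.10). Apply Lemma 2.3 with $E$ as before, $s=\varepsilon/\lambda$, $\Lambda=\lambda$, and

$$\Psi(x)=\max\{s,\max_i\operatorname{dist}(x,F_i)\},\qquad\Phi(x)=\max\{s,\max_i\|x-T_ix\|\}.$$

This gives the upper bound. The lower bound (2.13) holds for projections, and is trivially true when $\varepsilon\ge\tau$. For $\varepsilon=1/d$, the cost is therefore polynomial exactly when $d\log\lambda=O(\log d)$. Now use $\lambda^2=1+(\kappa_d-1)^2/(4\kappa_d)$. □

Finally, no choice of parameters in a scheme built from linear combinations restores convergence to a common solution. Quadratic kernels already prevent it.

**Corollary 2.8.** *Let $\kappa>1$, and consider a deterministic kernel-free method for two mappings. Assume one of the following:*

(a) *$\dim H\ge2$, and all queries and outputs lie in the linear span of the previous answers;*

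(b) *$H$ is infinite-dimensional and the method has finite cost;*

(c) *$H$ is nonseparable, in which case the method may run forever.*

*Then there are two affine $\kappa$-projections with quadratic kernels and a common fixed point of norm one such that every output $x$ satisfies $\max_i\|x-T_ix\|\ge\tau$.*

*Proof.* Fix a unit vector $c$ and run the method against the constant answers $\pm\tau c$. In each case there is a unit vector $\xi$ orthogonal to $c$ and to all queries and outputs. Define

$$T^\pm x=\pm\tau c+\langle x,\xi\rangle(\xi\mp\tau c).$$

These idempotent affine mappings fix $\xi$ and reproduce the run. At every output, one of the two residuals is at least $\tau$.

It remains to find their kernels. For either sign, let $v=(\xi\mp\tau c)/\lambda$, which is a unit vector. Choose an orthogonal reflection $R$ with $Rv=\pm c$, and let $K'=I+\theta R$. Then $K'v=\xi/\lambda$, so

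$$\langle Gx,v\rangle=\langle x-T^\pm x,\xi\rangle/\lambda=0.$$

Since $T^\pm x-T^\pm y$ is parallel to $v$, condition (1.3) holds. □
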